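# Sparsity limits for high-dimensional instrumental variables regression with unrestricted coupling of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sparsity is needed for root-$n$ inference on one coefficient of a linear instrumental variables model with many endogenous regressors. As in Gold, Lederer and Tao, the noise of each stage is restricted separately, so the two stages may be dependent across observations. The designs are sub-Gaussian and well conditioned, and the regression vectors need not be bounded in $\ell_1$. Let $s_A\le\sqrt n$ and $s_\beta=o(\sqrt n/\log p)$ be the first- and second-stage sparsities. With sufficiently many regressors and instruments and jointly sub-Gaussian first-stage noise, the minimax rate is
$$n^{-1/2}+(s_As_\beta)^{1/2}n^{-3/4}+(s_\beta/n)^{2/3}$$
up to logarithmic factors. The lower bound holds even if each stage has i.i.d. Gaussian noise independent of the instruments. If the relevant row of the precision matrix has $\ell_1$ norm at most $M$, the root-$n$ boundary is $(M\wedge s_\beta)(s_A+s_\beta)\approx\sqrt n$, again up to logarithms. Below this boundary, a one-step update is asymptotically normal without sample splitting or a sparse precision matrix.

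*Keywords:* High-dimensional inference, instrumental variables, minimax lower bounds.

## 1. Introduction

### 1.1. Overview

Consider the linear instrumental variables (IV) model
$$y=X\beta+u,\qquad X=D+V,\qquad D=ZA, \tag{1}$$
with $n$ observations, $p_x$ regressors and $p_z\ge p_x$ instruments. The vector $\beta$ has at most $s_\beta$ nonzero entries, and each column of $A$ has at most $s_A$. Let $\Theta$ be the precision matrix of the rows of $D$.

Gold, Lederer and Tao [9] obtain Gaussian pivots for the components of $\beta$ from a one-step update of the two-stage Lasso. They bound the $\ell_1$ norms of $\beta$ and of the columns of $A$ and $\Theta$ by constants. When $\Theta$ has $s_\Theta$-sparse rows, they require
$$(s_A^2s_\beta+s_As_\Theta)\log p_z=o(\sqrt n). \tag{2}$$
No product of sparsities appears in the corresponding condition for ordinary regression. In their Section 4.3, they leave open whether (2) can be relaxed or reflects a fundamental obstacle.

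Their noise assumptions restrict the law of $(Z,u)$ and the law of $(Z,V)$, but not how the two are coupled. Their proofs likewise treat the two stages separately. The theory therefore covers data in which the structural error of one observation is correlated with the first-stage errors of others, in an unknown pattern.

We find the limits of inference under this specification of the noise. If the relevant row of $\Theta$ is bounded in $\ell_1$, the products in (2) can be replaced by a sum. If only the eigenvalues of $\Theta$ are controlled, every estimator is limited by both $s_As_\beta$ and $s_\beta^2$.

### 1.2. Our contributions

Our primary contribution is a minimax lower bound for $\beta_1$ (Theorem 3.1). It holds for standard Gaussian instruments when $p_x\ge n^2$ and $p_z\ge p_x+n$. If $M$ bounds $\|\Theta e_1\|_1$, it shows that root-$n$ estimation requires, up to logarithms,
$$(M\wedge s_\beta)(s_A+s_\beta)\lesssim\sqrt n .$$
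For $M=\infty$, the second-stage sparsity cannot much exceed $n^{1/4}$, even when every regressor has at most two relevant instruments.

Our second contribution is a one-step update that reaches this boundary up to logarithms (Theorem 4.2). Its scale factor is asymptotically no larger than that of [9]. For bounded $M$, the condition $s_A+s_\beta\log p_z=o(\sqrt n)$ suffices and $O(\sqrt n)$ is necessary, so even the logarithm is sharp. This last statement assumes the dimensions above, $\log p_z\asymp\log p_x$, $s_\beta^2\log p_z=o(n)$ and $s_As_\beta\log^{3/2}p_z=o(n)$.

Finally, the update matches the lower bound up to logarithms beyond the root-$n$ regime (Theorem 4.4). Here we assume that $V$ is jointly sub-Gaussian, $s_A\le\sqrt n$ and $s_\beta\log p_z=o(\sqrt n)$.

Two limits on the scope should be noted.

- The new terms in the lower bound use dependence across observations, and we do not claim them for i.i.d. samples. In that setting they limit any argument that uses only the separate laws of $(Z,u)$ and $(Z,V)$.
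- We replace the $\ell_1$ bounds of [9] on $A$ and $\beta$ by eigenvalue conditions on the designs. The terms involving $s_A$ use columns of $A$ with $\ell_1$ norm of order $\sqrt{s_A}$. The other terms use columns of bounded $\ell_1$ norm.

### 1.3. Related work

Sufficient conditions for estimation or inference with many endogenous regressors are given in [5, 7, 8, 9, 19]. Among these, [5] assumes independent observations and requires both $\beta$ and an orthogonalized instrument to have $o(\sqrt n/\log p)$ nonzero coefficients. The analysis of [7] dispenses with a sparse first stage. It assumes i.i.d. data, an approximately sparse inverse and $s_\beta^2\log p_z=o(\sqrt n)$. We know of no earlier lower bound involving both sparsities under the noise specification of [9]. The closest is the bound $n^{-1/2}+s_\beta(\log p_x)/n$ of Cai and Guo [6] for ordinary regression, whose argument we reuse for those two terms.

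With one endogenous regressor, a bias of order $s_A/n$ is classical [3]. For independent observations it can be removed by the jackknife or by sample splitting [2, 4], and leave-out methods extend to known patterns of dependence [16]. The failure of identification behind our single-block construction is akin to that of [11], where direct effects of the instruments may be correlated with their first-stage effects. Our task is to accumulate such ambiguities over many regressors while keeping $\beta$ sparse. We do so by moment matching [13]. The problem within each block resembles the estimation of a null location under sparse contamination [12].

For the upper bound, we replace a dense row of $\Theta$ by a sparse surrogate, as in [18], using a nonsymmetric version of the dual of the program of [10]. The comparison with a noiseless Lasso follows [17], and the analysis of our algorithm follows the pattern of [1].

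### 1.4. Organization

Section 2 specifies the model. Section 3 presents the lower bound, and Section 4 the estimator and its guarantees. Proofs are deferred to the Appendix.

### 1.5. Basic notation and preliminaries

The columns of $X,Z,V,A$ are $x^k,z^k,v^k,\alpha^k$. For $a,b\in\mathbb R^n$, put $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry. We set
$$p=p_z\vee n,\qquad \lambda=\sqrt{(\log p)/n}.$$
A random vector $\xi$ is *$K$-sub-Gaussian* if $E\exp(a^\top\xi)\le\exp(K\|a\|_2^2/2)$ for all $a$.

We fix $K\ge30$. The integers $s_A,s_\beta\ge2$, the bound $M\in[30,\infty]$ and the dimensions may vary with $n$. Constants $c,C>0$ depend at most on $K$ and may change between lines.

## 2. Two-stage model

We observe $(y,X,Z)$ from (1) and make inference on $\beta_1$.

**Assumption 2.1** (Designs). The rows of $Z$ are i.i.d. and $K$-sub-Gaussian with covariance $\Sigma_z$. The eigenvalues of $\Sigma_z$ and of $\Sigma_d=A^\top\Sigma_zA$ lie in $[1/K,K]$. We write $\Theta=\Sigma_d^{-1}$.

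**Assumption 2.2** (Regression parameters). We have $\max_k\|\alpha^k\|_0\le s_A$, $\|\beta\|_0\le s_\beta$ and $\|\Theta e_1\|_1\le M$.

**Assumption 2.3** (Noise). Given $Z$, the entries of $u$ are independent and $K$-sub-Gaussian, with constant variance $\sigma_u^2\ge1/K$. Given $Z$, each $v^k$ is $K$-sub-Gaussian.

**Definition 2.4** (Model classes). We use three nested classes $\mathcal P_0\subset\mathcal P_1\subset\mathcal P$.

- $\mathcal P$ contains all models satisfying Assumptions 2.1–2.3.
- In $\mathcal P_1$, the whole vector $\operatorname{vec}(V)$ is $K$-sub-Gaussian given $Z$.
- In $\mathcal P_0$, the array $(Z,V)$ has i.i.d. $N(0,1)$ entries, so does $(Z,u/\sigma_u)$, and $(u,V)$ is jointly Gaussian given $Z$.

Our rates are expressed through
$$R(s)=\frac1{\sqrt n}+\min\left\{\frac{Ms_A}{n}+\frac{(Ms)^{1/2}}{n^{3/4}},\ \ \frac{(s_As)^{1/2}}{n^{3/4}}+\Big(\frac sn\Big)^{2/3}\right\}.$$

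## 3. Main result

### 3.1. Lower bound

Put $s_-=s_\beta/\log(es_\beta)$.

**Theorem 3.1** (Minimax lower bound). *Suppose that $p_x\ge n^2$, $p_z\ge p_x+n$ and $s_\beta\lambda\to0$. There is an absolute constant $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta_1}\ \sup_{P\in\mathcal P_0}P\{|\hat\beta_1-\beta_1|\ge\Delta\}\ge\frac14 \tag{3}$$
*in each of the following cases:*

1. *$s_A\le\sqrt n$ and $\Delta=c\,\{R(s_-)+s_\beta(\log p_x)/n\}$;*
2. *$\sqrt n\le s_A\le n^{3/5}$ and $\Delta=cs_A/n$.*

**Corollary 3.2** (Necessary growth condition). *Suppose that $p_x\ge n^2$, $p_z\ge p_x+n$ and $s_\beta\lambda\to0$. If some estimator of $\beta_1$ is root-$n$ consistent uniformly over $\mathcal P_0$, then*
$$(M\wedge s_-)(s_A+s_-)+s_\beta\log p_x=O(\sqrt n).$$

### 3.2. Two least favorable designs

We describe the construction informally for $M=\infty$. Let $x^1=z^1+v^1$, and let $m$ further regressors load on $z^1$ with coefficients $\ell_k$ of size $m^{-1/2}$. To recover $\beta_1$, one must subtract $\sum_k\ell_k\beta_k$ from the reduced-form coefficient of $z^1$.

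In Design I, each of these regressors has one instrument of its own, and the $\ell_k$ are unknown. The errors in estimating $\ell_k$ and $\beta_k$ are correlated, which produces a total bias of order $m/n$.

In Design II, the $\ell_k$ are known, but each regressor has $s_A-1$ instruments with unknown coefficients. Each estimate of $\beta_k$ has a bias of order $s_A/n$, for a total of $\sqrt m\,s_A/n$.

One might hope to detect these biases from the fact that most $\beta_k$ vanish. However, $s_\beta$ coefficients of size $n^{-1/2}$ contribute $s_\beta/\sqrt{mn}$ to the sum. We show that, up to a logarithm, they can conceal a bias of that size. Balancing over $m$ gives $(s_\beta/n)^{2/3}$ in Design I and $(s_As_\beta)^{1/2}n^{-3/4}$ in Design II.

The dependence needed is small for each pair of observations. For $i\ne i'$, the correlation of $u_i$ and $v_{i'k}$ given $Z$ is $O_P(\sqrt{s_A}/n)$.

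## 4. A one-step update that attains the bound

### 4.1. Estimator

The constants $C_1,C_2,C_3$ below are sufficiently large and depend only on $K$. In the first stage, let
$$\hat\alpha^k\in\arg\min_a\big\{\|x^k-Za\|_n^2/2+C_1\lambda\|a\|_1\big\},\qquad \hat D=Z\hat A.$$
In the second stage, let $\hat\beta$ minimize $\|b\|_1$ subject to $\|\hat D^\top(y-Xb)/n\|_\infty\le C_2\lambda$, with $\hat\beta=0$ if there is no feasible point.

The update of [9] approximately inverts $\hat D^\top\hat D/n$. We work instead with $J=X^\top\hat D/n$. Given a tolerance $\mu\in(0,1]$, put $\bar M=M\wedge\mu^{-1}$ and $\mathcal B=\{\theta:\|\theta\|_1\le C_3\bar M\}$.

**Program 4.1** (Update direction). Find $\theta\in\mathcal B$ such that, with $F=J\theta-e_1$,
$$\langle F,\vartheta-\theta\rangle+\mu\|\vartheta\|_1-\mu\|\theta\|_1\ge0\qquad\text{for all }\vartheta\in\mathcal B. \tag{4}$$

For any $\eta>0$, the solutions are the fixed points of the continuous map
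$$\theta\mapsto\arg\min_{\vartheta\in\mathcal B}\big\{\|\vartheta-\theta\|_2^2/(2\eta)+\langle F,\vartheta\rangle+\mu\|\vartheta\|_1\big\}. \tag{5}$$
A solution $\hat\theta$ therefore exists by Brouwer's theorem. We define
$$\tilde\beta_1=\hat\beta_1+\langle\hat D\hat\theta,\,y-X\hat\beta\rangle_n,\qquad \hat\omega=\|\hat D\hat\theta\|_n\,\|y-X\hat\beta\|_n .$$
The tuning depends on the parameters $K,M,s_A,s_\beta$ of the class. We do not study adaptation to them.

### 4.2. Asymptotic normality

**Theorem 4.2** (Gaussian pivot). *Let $M_+=M\wedge s_\beta\sqrt{\log p}$, and suppose that*
$$\delta_n:=\frac{M_+(s_A+s_\beta\log p)}{\sqrt n}+\frac{M_+s_As_\beta\log^{3/2}p}{n}\to0. \tag{6}$$
*Set $\mu=\delta_n^{1/3}/(s_\beta\sqrt{\log p})$. Then, uniformly over $\mathcal P$,*
$$\sqrt n(\tilde\beta_1-\beta_1)/\hat\omega\leadsto N(0,1)\qquad\text{and}\qquad\hat\omega^2\le\sigma_u^2\Theta_{11}+o_P(1).$$

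The second term of (6) is dominated by the first whenever $s_A\lambda=O(1)$. For bounded $M$ and $p_z\ge n$, condition (6) follows from the part of (2) that does not involve $s_\Theta$.

**Proposition 4.3** (Computation). *Under the conditions of Theorem 4.2, let $\eta$ be a sufficiently small constant. With probability approaching one, Program 4.1 has a unique solution, and iteration of (5) converges to it geometrically from any point of $\mathcal B$.*

### 4.3. Estimation error bounds

**Theorem 4.4** (Rate beyond the boundary). *Suppose that $s_A\le\sqrt n$ and $s_\beta\log p=o(\sqrt n)$. Set $\mu=1\wedge\{\sqrt nR(s_\beta)/s_\beta\}$. Then, uniformly over $\mathcal P_1$,*
$$\tilde\beta_1-\beta_1=O_P\big(R(s_\beta)\log p\big).$$

We have $R(s_-)\ge R(s_\beta)/\log^{2/3}(es_\beta)$. Under the conditions of Theorems 3.1 and 4.4, $R(s_\beta)$ is therefore the minimax rate over both $\mathcal P_0$ and $\mathcal P_1$, up to logarithmic factors.

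## 5. Conclusion

When the coupling of the two stages is unrestricted, products of sparsities are an intrinsic feature of high-dimensional IV regression. An $\ell_1$ bound on a row of the precision matrix limits their effect, and sparsity of that row is not needed. We have not determined the exact logarithmic factors for general $M$, or the rate over the largest class $\mathcal P$ beyond the root-$n$ boundary.

# Appendix: Proofs and requisite materials

Auxiliary notation is local to each section of the Appendix.

## A. Materials required for Section 3

We construct a prior under which $\beta_1$ is negative, although the law of the data is almost invariant under $y\mapsto-y$.

### A.1. One block

**Lemma A.1** (Sparse symmetrization). *Let $d,L\ge1$ be integers, let $0<\kappa\le1$, and put $q=2\pi L\kappa\sqrt d$. There is a random pair $(\psi,\rho)$, with $|\rho|\le1$, that has the following properties.*

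1. *$P(\psi\ne0)\le q$ and $E\psi\ge\kappa/4$.*
2. *If $q>1/4$, then $\psi\equiv\kappa/4$. Otherwise $|\psi|\le1/(4\sqrt d)$.*
3. *Given $(\psi,\rho)$, let $g,\xi,\zeta$ be jointly Gaussian and each $N(0,I_d)$, with $g$ independent of $(\xi,\zeta)$ and $\operatorname{Cov}(\xi,\zeta)=\rho I_d$. The two laws of*
$$\big(g+\kappa\xi,\ \pm(\psi g+\zeta)\big)$$
*coincide if $q>1/4$. Otherwise their squared Hellinger distance is at most $8q\,4^{-L}$.*

*Proof.* If $q>1/4$, take $\psi=\kappa/4$ and $\rho=-1/4$. The two centered Gaussian components are then uncorrelated, which proves the claims.

Now let $q\le1/4$. Put $b=\kappa/2$ and $h=1/(4\sqrt d)$, so that $q=\pi Lb/h$. Let $f$ be an odd polynomial of degree less than $2L$. Bernstein's inequality for the trigonometric polynomial $f(h\sin t)$ gives
$$|f(x)|\le2L\arcsin(|x|/h)\max_{[-h,h]}|f|\le q\max_{[-h,h]}|f|\qquad(|x|\le b).$$
The maximum is therefore attained on $[b,h]$, and $|f(b)|\le q\max_{[b,h]}|f|$.

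By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f(b)$ is represented on these polynomials by a signed measure on $[b,h]$ of total variation at most $q$. Reflecting its negative part about zero gives a positive representing measure $\nu$ on $\{b\le|x|\le h\}$, of mass $|\nu|\le q$.

Let $x$ have law $(\delta_{-b}+\nu)/(1+|\nu|)$. Its odd moments of order below $2L$ vanish, and $P(x\ne-b)\le q$. Since $b\le qh$, we also have $|Ex^l|\le b^l+qh^l\le2qh^l$ for $l\ge1$. Define
$$\psi=\operatorname{sgn}(x)\sqrt{x^2-b^2},\qquad\rho=\big(x\sqrt{1+\kappa^2}-\psi\big)/\kappa .$$
Then $|\psi-x|\le b$, so $|\rho|\le(b+h\kappa^2/2)/\kappa\le1$. At $x=-b$ we have $\psi=0$. Hence $E\psi=E(\psi-x)\ge b(1-2q)\ge\kappa/4$. This proves the first two claims.

The vector $G=(g+\kappa\xi)/\sqrt{1+\kappa^2}$ is standard normal and independent of $x$. By the choice of $\psi$ and $\rho$,
$$\psi g+\zeta\mid(x,G)\ \sim\ N\big(xG,(1-b^2)I_d\big).$$
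Given $G$, only the component along $G$ depends on $x$. It thus suffices to compare the densities $f_\pm$ of $\pm tx+N(0,1)$, where $t=\|G\|_2/\sqrt{1-b^2}$.

Put $H=th$, and let $\phi$ be the standard normal density. The Hermite expansion gives
$$\int\frac{(f_+-f_-)^2}{\phi}=4\sum_{l\text{ odd}}\frac{t^{2l}(Ex^l)^2}{l!}\le16q^2\sum_{l>2L}\frac{H^{2l}}{l!}\le16q^24^{-L}e^{2H^2}.$$
The atom at $-b$ gives $f_++f_-\ge2(1-q)e^{-t^2b^2/2}\phi\ge e^{-H^2/2}\phi$. Therefore
$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le16q^24^{-L}e^{5H^2/2}.$$
Finally, $H^2\le\|G\|_2^2/(12d)$, so $Ee^{5H^2/2}\le(1-5/(12d))^{-d/2}<2$. Average over $G$ and use $q\le1/4$. ∎

### A.2. The two designs

Put $\epsilon=1/(5\sqrt n)$ and $L=\lceil\log s_\beta\rceil+3$. Fix $\tau\ge\epsilon$ and positive integers $m,d$ with $1+md\le n$ and $d\le s_A-1$. Apply Lemma A.1 with $\kappa=\epsilon/\tau$, and draw independent copies $(g_k,\psi_k,\rho_k)$ for $2\le k\le m+1$.

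Choose disjoint sets $B_k\subset\{2,\dots,p_z\}$ of size $d$. Let $\alpha^1=e_1$. Let $\alpha^k$ have entry $\ell_k$ in position 1, the subvector $f_k$ on $B_k$, and zeros elsewhere. These quantities, together with $\beta_k$ and an index set $B_k'$, are as follows.

| Design | Restriction | $\ell_k$ | $f_k$ | $\beta_k$ | $B_k'$ |
|---|---|---|---|---|---|
| I | $d=1$ | $\tau g_k$ | $1$ | $\epsilon\psi_kg_k$ | $\{1\}$ |
| II | $\tau=d^{-1/2}$ | $m^{-1/2}$ | $\tau g_k$ | $\kappa\psi_k$ | $B_k$ |

Each remaining regressor receives one unused instrument, with $f_k=1$ and $\ell_k=\beta_k=0$. Set $\beta_1=-\sum_{k\ge2}\ell_k\beta_k$. In both designs,
$$D\beta=\epsilon\sum_{k=2}^{m+1}\psi_kZ_{B_k}g_k .$$

Call a draw *regular* if $\|\ell\|_2\le2$, $\|\ell\|_1\le M/10$, $\|\beta\|_0\le s_\beta$, and $1/2\le\|f_k\|_2\le2$ for all $k$.

A regular draw satisfies Assumptions 2.1 and 2.2 with $\Sigma_z=I$. Indeed,
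$$\|Ab\|_2^2=\Big(b_1+\sum_{k\ge2}\ell_kb_k\Big)^2+\sum_{k\ge2}\|f_k\|_2^2b_k^2 .$$
This gives $\|Ab\|_2\le3\|b\|_2$, $\|b_{-1}\|_2\le2\|Ab\|_2$ and $|b_1|\le5\|Ab\|_2$. The eigenvalues of $\Sigma_d$ thus lie in $[1/29,9]$. The vector $\theta=\Theta e_1$ has $\theta_k=-\ell_k/\|f_k\|_2^2$ for $k\ge2$ and $\theta_1=1-\sum_{k\ge2}\ell_k\theta_k$. Hence $\|\theta\|_1\le17+4\|\ell\|_1\le M$.

**Lemma A.2** (Reduction to the prior). *The bound (3) holds if:*

- *(a) with probability at least $0.9$, the draw is regular and $\beta_1\le-\Delta$;*
- *(b) $(\sqrt n+d)\|\beta\|_2^2\to0$ in probability;*
- *(c) $q>1/4$ or $mq\le s_\beta/100$.*

*Proof.* We first specify the noise. Let $Z$, $V$ and $\tilde u\in\mathbb R^n$ have independent $N(0,1)$ entries. Let $Z_0$ consist of $z^1$ and the blocks $Z_{B_k}$. It has at most $n$ columns, so the event $\mathcal E=\{\|Z_0\|_{\rm op}\le3\sqrt n\}$ has probability approaching one. On $\mathcal E$ we have $\epsilon^2\|Z_0\|_{\rm op}^2<1/2$.

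Put $\Gamma_k=\rho_k\epsilon^2Z_{B_k}Z_{B'_k}^\top1_{\mathcal E}$ for $2\le k\le m+1$, and $\Gamma_k=0$ otherwise. Define
$$\Omega_0=I-\sum_k\Gamma_k\Gamma_k^\top,\qquad\Omega=I-\sum_k(\Gamma_k-\beta_kI)(\Gamma_k-\beta_kI)^\top .$$
Because the $B_k$ are disjoint, $\Omega_0\succeq3I/4$. For the same reason, on $\mathcal E$ we can write $\sum_k\beta_k\Gamma_k=\epsilon^2Z_0UZ_0^\top$ with $\|U\|_F^2\le d\|\beta\|_2^2$. Consequently,
$$\|\Omega-\Omega_0\|_F\le\sqrt d\,\|\beta\|_2+\sqrt n\,\|\beta\|_2^2 .$$
By (b), after discarding draws of total probability $o(1)$, this bound tends to zero uniformly. In particular, $\Omega\succ0$. Set
$$u=\sum_k(\Gamma_k-\beta_kI)v^k+\Omega^{1/2}\tilde u .$$
Then $u\mid Z\sim N(0,I)$. Each retained regular draw thus defines a model in $\mathcal P_0$, under which
$$y=D\beta+\sum_k\Gamma_kv^k+\Omega^{1/2}\tilde u .$$

Replacing $\Omega$ by $\Omega_0$ in the last display changes the law of the data by $o(1)$ in total variation. This follows from Pinsker's inequality and the Gaussian Kullback–Leibler formula. The modified law is defined for every draw. Let $\bar P_+$ be its average over the prior, and let $\bar P_-$ be the image of $\bar P_+$ under $y\mapsto-y$.

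Under the modified law, given $Z$ and the draw, the vectors $y-D\beta,v^1,v^2,\dots$ are jointly Gaussian with identity covariances. The $v^k$ are independent, and $\operatorname{Cov}(y,v^k)=\Gamma_k$. On $\mathcal E$, we can therefore generate the data as
$$x^k=x_0^k+\tau Z_{B_k'}(g_k+\kappa\xi_k)+\tilde v^k\quad(2\le k\le m+1),$$
$$y=\epsilon\sum_kZ_{B_k}(\psi_kg_k+\zeta_k)+\tilde e .$$
Here $(\xi_k,\zeta_k)$ are as in Lemma A.1, and $x_0^k$ is a known function of $Z$. The vectors $\tilde v^k$ and $\tilde e$ are independent centered Gaussians with covariances $I-\epsilon^2Z_{B_k'}Z_{B_k'}^\top$ and $I-\epsilon^2\sum_kZ_{B_k}Z_{B_k}^\top$. Their laws, and those of the other columns of $X$, do not depend on the draw.

Thus, on $\mathcal E$, the laws $\bar P_\pm$ are images under one Markov kernel of $m$ independent copies of the two laws in Lemma A.1. By (c), the squared Hellinger distance between the product laws is either zero or at most $8mq4^{-L}\le1/800$. Hence $\operatorname{TV}(\bar P_+,\bar P_-)\le0.05+o(1)$.

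Fix an estimator and let $\alpha$ be the supremum in (3). The class $\mathcal P_0$ is invariant under $(\beta,u)\mapsto(-\beta,-u)$. By (a),
$$0.95-o(1)\le\bar P_+(\hat\beta_1\ge0)+\bar P_-(\hat\beta_1<0)\le2(\alpha+0.1)+o(1).$$
This gives (3). ∎

### A.3. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* In the first case, it suffices to obtain each term of $\Delta$ separately.

*The term $n^{-1/2}$.* Take $\alpha^k=e_k$, independent standard Gaussian $Z,V,u$, and $\beta=\pm\epsilon e_1$. The Kullback–Leibler divergence is $4n\epsilon^2=4/25$. The two-point bound gives (3) with $\Delta=\epsilon$.

*The rest of $R(s_-)$.* Put $Y=s_-\sqrt n$, so that $\sqrt n\le Y\le n$ for large $n$. Let
$$Q_1=\sqrt{MY}\wedge Y^{2/3},\qquad Q_2=Ms_A\wedge\sqrt{s_AY},\qquad Q=Q_1\vee Q_2 .$$
We claim that $nR(s_-)\le\sqrt n+2Q$. This is immediate if both minima are attained at their first entries, or both at their second. Two cases remain.

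- If $M^2s_A<Y<M^3$, then $s_A<Y^{1/3}$, so $\sqrt{s_AY}<Y^{2/3}=Q_1$.
- If $M^3<Y<M^2s_A$, then $s_A>Y^{1/3}$, so $Y^{2/3}<\sqrt{s_AY}=Q_2$.

In either case, the second sum in the definition of $R$ is at most $2Q/n$, which proves the claim.

Choose a small absolute constant $c_0$, and then a large one $C_0$. In view of the first step, we may assume $Q\ge C_0\sqrt n$.

If $Q=Q_1$, use Design I with $m=\lfloor c_0Q\rfloor$ and $\tau=Q/Y\ge n^{-1/2}$. Then $m\tau^2\le c_0$, $m\tau\le c_0M$ and $m/\tau\le c_0Y$. Put $\Delta=m\epsilon^2/8$.

If $Q>Q_1$, use Design II with $d=s_A-1$ and $m=\lfloor c_0Q^2/s_A^2\rfloor\ge1$. Then $m\le c_0M^2$ and $md\le c_0Y$. Put $\Delta=\sqrt m\,d\epsilon^2/8$.

In this second situation, $s_A\ge n^{1/6}$. For $M\le n^{1/3}$, this follows from $Ms_A\ge\sqrt n$. For larger $M$, it follows from $\sqrt{s_AY}>Q_1=Y^{2/3}$. Chi-square concentration therefore puts all the $\|f_k\|_2$ in $[1/2,2]$ with probability approaching one.

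In both designs,
$$mq\le2\pi L\epsilon c_0Y\le6c_0s_\beta .$$
For small $c_0$, condition (c) holds, and Markov's inequality makes the draw regular with probability at least $0.95$.

We also have $\kappa\sqrt d\le1$, so $|\psi_k|\le1/(4\sqrt d)$ in both cases of Lemma A.1. Independence of the blocks then gives
$$E\beta_1\le-2\Delta,\qquad\operatorname{Var}\beta_1\le\epsilon^2,\qquad E\sum_{k\ge2}\beta_k^2=m\epsilon^2d\,E\psi^2\le mq\epsilon^2 .$$
For large $C_0$ we have $\Delta\ge cQ/n\ge10\epsilon$, so Chebyshev's inequality yields (a). Condition (b) follows from $s_\beta=o(\sqrt n)$, $d\le\sqrt n$ and $\beta_1^2\le\|\ell\|_2^2\sum_{k\ge2}\beta_k^2$. Lemma A.2 now applies.

*The term $s_\beta(\log p_x)/n$.* We adapt the argument of [6]. Let $s=s_\beta-1$ and $a^2=(\log p_x)/(16n)$. For a uniformly random $s$-subset $S$ of $\{2,\dots,p_x\}$, take
$$\alpha^k=e_k+a1_{\{k\in S\}}e_1,\qquad\beta=a1_S-sa^2e_1,\qquad u=\tilde e-V\beta .$$
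Here $Z,V$ are independent and standard Gaussian, and $\tilde e\sim N(0,(1-sa^2)I)$ is independent of both. Since $sa\to0$, the calculation for regular draws places these models in $\mathcal P_0$. They satisfy $y=a\sum_{k\in S}z^k+\tilde e$.

Let $L_S$ be the likelihood ratio against the model with $a=0$. It is the product of a function of $(z^1,(x^k-z^k)_k)$ and a function of $(y,(z^k)_{k\ge2})$. These two arrays are independent under that model. With $j=|S\cap S'|$, Gaussian integration gives
$$E_0L_SL_{S'}=(1-2a^2j)^{-n/2}(1-a^2j)^{-n}\le e^{4na^2j}=p_x^{j/4}.$$
The hypergeometric moment generating function is bounded by the binomial one. The average over $S,S'$ is thus at most $\exp\{s^2p_x^{1/4}/(p_x-1)\}$, which tends to one. The mixture is asymptotically indistinguishable from the model with $a=0$, and (3) holds with $\Delta=sa^2/2$.

*The second case of the theorem.* Use Design II with $m=1$ and $d=s_A-1$. Then $q>1/4$, so $\beta_2=-\beta_1=\epsilon^2d/4$ deterministically. The draw is regular with probability approaching one, and $(\sqrt n+d)\|\beta\|_2^2=O(n^{-1/5})$. Apply Lemma A.2. ∎

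*Proof of Corollary 3.2.* The classes increase with $s_A$, so the second case of the theorem forces $s_A=O(\sqrt n)$. Apply the first case with $s_A\wedge\lfloor\sqrt n\rfloor$ in place of $s_A$. This gives $s_\beta\log p_x=O(\sqrt n)$ and $R(s_-)=O(n^{-1/2})$. The latter says that the smaller of $M(s_A+s_-)$ and $s_-(s_A+s_-)$ is $O(\sqrt n)$. ∎

## B. Materials required for Section 4

Put $m=\bar M/\mu$ and $r^2=(s_A+\log p)/n$. Sections B.1 and B.2 assume
$$s_A\le\sqrt n,\qquad s_\beta\log p=o(\sqrt n),\qquad\lambda=o(\mu),\qquad ms_A\lambda^2=o(1). \tag{7}$$
We repeatedly use $1\le\bar M^2\le m$ and $\lambda^2\le r^2\le2(s_A\lambda^2\wedge\lambda)$.

We work along an arbitrary sequence of models in the class, which gives uniformity. All bounds hold with probability approaching one, within the event of Lemma C.1. The symbol $\xi$ ranges over $u,v^1,\dots,v^{p_x}$, and bounds involving $\xi$ hold simultaneously for these vectors. We write $\gamma(\cdot)$ for Gaussian width, defined in Lemma C.2.

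### B.1. The first- and second-stage estimators

Let $\bar\alpha^k$ be the first-stage Lasso with response $Z\alpha^k$ in place of $x^k$, and put $\bar D=Z\bar A$.

**Lemma B.1** (First-stage fluctuations). *We have $\|Z(\bar\alpha^k-\alpha^k)\|_n\le C\sqrt{s_A}\lambda$ and $\|\bar\alpha^k-\alpha^k\|_1\le Cs_A\lambda$. Every column of $\hat D-\bar D$ lies in a symmetric convex set $\mathcal H_1$, determined by $Z$ and $A$, such that*
$$\sup_{h\in\mathcal H_1}\|h\|_n\le Cr,\qquad\sup_{h\in\mathcal H_1}|\langle\xi,h\rangle_n|\le Cr^2,\qquad\gamma(\mathcal H_1)\le Cnr^2 .$$

*Proof.* Put $a=\bar\alpha^k-\alpha^k$. Optimality gives
$$\|Za\|_n^2/2\le C_1\lambda(\|\alpha^k\|_1-\|\bar\alpha^k\|_1).$$
Hence $\|a\|_1\le2\sqrt{s_A}\|a\|_2$, and (14) yields the first two bounds. By (15), the set
$$S_k=\{l:|\langle z^l,Za\rangle_n|\ge C_1\lambda/2\}$$
has at most $Cs_A$ elements. By (14), $\|Z_{S_k}\|_{\rm op}\le C\sqrt n$.

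The sets $S_k$ do not depend on the noise. Sub-Gaussian tail bounds, a net of the unit sphere and a union bound give, for large $C_1$,
$$\|Z^\top\xi/n\|_\infty\le C_1\lambda/4,\qquad\max_k\|Z_{S_k}^\top\xi/n\|_2\le Cr. \tag{8}$$

Put $b=\hat\alpha^k-\bar\alpha^k$. Combine the first-order condition for $\hat\alpha^k$ with Lemma C.3 at $\bar\alpha^k$, and use (8), to obtain
$$\|Zb\|_n^2+(C_1\lambda/4)\|b_{S_k^c}\|_1\le Cr\|b\|_2 .$$
Thus $\lambda\|b\|_1\le C(\sqrt{s_A}\lambda+r)\|b\|_2=o(\|b\|_2)$. It follows from (14) that
$$\|b\|_2+\|Zb\|_n\le Cr,\qquad\lambda\|b_{S_k^c}\|_1\le Cr^2 .$$

Let $\mathcal H_1$ be the convex hull of all $Zb$ for which $b$ satisfies these two inequalities for some $k$. Splitting $\langle\xi,Zb\rangle_n$ over $S_k$ and its complement and applying (8) gives the bound $Cr^2$. For a standard Gaussian vector, the two norms in (8) have expectations $O(\lambda)$ and $O(r)$. The same splitting therefore bounds the width. ∎

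For $W\in\{\bar D,\hat D\}$, the lemma and a further union bound give
$$\|W^\top\xi/n\|_\infty\le C\lambda,\qquad\|(W-D)b\|_n^2\le Cs_A\lambda^2\|b\|_1^2 . \tag{9}$$
Together with (14), this implies for all $b$ that
$$\begin{aligned}\langle Db,Wb\rangle_n&\ge c\|b\|_2^2-Cs_A\lambda^2\|b\|_1^2,\\ \|Db\|_n^2+\|Wb\|_n^2&\le C\|b\|_2^2+Cs_A\lambda^2\|b\|_1^2 .\end{aligned} \tag{10}$$

**Lemma B.2** (Second-stage error). *We have $\|\hat\beta-\beta\|_1\le Cs_\beta\lambda$.*

*Proof.* By (9), $\beta$ is feasible for large $C_2$. Hence $b=\hat\beta-\beta$ satisfies $\|b\|_1\le2\sqrt{s_\beta}\|b\|_2$. By (9) and (10),
$$2C_2\lambda\|b\|_1\ge\langle\hat Db,Xb\rangle_n\ge c\|b\|_2^2-C(s_A\lambda^2+\lambda)\|b\|_1^2 .$$
The claim follows because $s_\beta(s_A\lambda^2+\lambda)\to0$. ∎

### B.2. Stability of the update direction

We compare Program 4.1 with a family of programs that do not involve the noise. Let $\mathcal H=C_3\bar M\mathcal H_1$. For $h\in\mathcal H$, let $\theta(h)$ solve (4) with $F=D^\top(\bar D\theta+h)/n-e_1$. A solution again exists by Brouwer's theorem. Write $F(h)$ for the resulting value of $F$, and put
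$$w(h)=\bar D\theta(h)+h,\qquad T(h)=\{k:|F_k(h)|\ge\mu/2\}.$$

**Lemma B.3** (Reference solutions). *For large $C_3$ and all $h\in\mathcal H$,*
$$\|\theta(h)\|_1\le C_3\bar M/2,\qquad\|w(h)\|_n\le C,\qquad\#\{k:|F_k(h)|\ge\mu/4\}\le Cm .$$

*Proof.* Let $\theta^\circ=\Theta e_1$ if $M\le1/\mu$, and $\theta^\circ=0$ otherwise. Put $F^\circ=D^\top D\theta^\circ/n-e_1$. In the first case, $\|F^\circ\|_\infty\le C\lambda\le\mu/8$. In the second, $F^\circ=-e_1$ and $\mu\bar M=1$. In both cases $\|\theta^\circ\|_1\le\bar M$, $\|\theta^\circ\|_2\le K$, and
$$|\langle F^\circ,b\rangle|\le(\mu/8)\|b\|_1+(\mu\bar M)^{1/2}\|b\|_2\qquad\text{for all }b.$$

Take $b=\theta(h)-\theta^\circ$. Then $w(h)-D\theta^\circ=\bar Db+h'$, where $h'=(\bar D-D)\theta^\circ+h$. Both $\|h'\|_n^2$ and $s_A\lambda^2\|b\|_1^2$ are $O(s_A\lambda^2\bar M^2)$, which is $o(\mu\bar M)$ by (7). Testing (4) at $\theta^\circ$ and using (10) gives
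$$c\|b\|_2^2+\mu\|\theta(h)\|_1\le(1+o(1))\mu\bar M+(\mu/8)\|b\|_1+(\mu\bar M)^{1/2}\|b\|_2 .$$
Hence $\|b\|_2^2+\mu\|\theta(h)\|_1\le C'\mu\bar M$ for large $n$, with $C'$ independent of $C_3$. Choose $C_3\ge2C'\vee1$.

By (10), $\|w(h)-D\theta^\circ\|_n^2\le C\mu\bar M$ and $\|D\theta^\circ\|_n\le C$, which bounds $\|w(h)\|_n$. If $k\ne1$ and $|F_k(h)|\ge\mu/4$, then $|\langle De_k,w(h)-D\theta^\circ\rangle_n|\ge\mu/8$. By (15), there are at most $Cm$ such indices. ∎

In particular, $\theta(h)$ is interior to $\mathcal B$, so $-F(h)\in\mu\,\partial\|\theta(h)\|_1$.

**Lemma B.4** (Stability). *Let $h,h'\in\mathcal H$ and $g\in\mathbb R^{p_x}$. Suppose that $\theta'\in\mathcal B$ satisfies (4) with $F'=D^\top(\bar D\theta'+h')/n+g-e_1$. Put*
$$b=\theta'-\theta(h),\qquad N^2=\|b\|_2^2+\mu\|b_{T(h)^c}\|_1 .$$
*Then $\|b\|_1\le C\sqrt mN$, $\|\bar Db\|_n\le CN$, and $N^2\le C\big(\|h-h'\|_n^2+|\langle g,b\rangle|\big)$.*

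*Proof.* Write $T=T(h)$. Since $\|b\|_1\le2C_3\bar M$,
$$\|b\|_1^2\le2|T|\,\|b\|_2^2+4C_3\bar M\|b_{T^c}\|_1\le CmN^2 .$$
Thus $s_A\lambda^2\|b\|_1^2=o(N^2)$, and (10) gives $\|Db\|_n+\|\bar Db\|_n\le CN$.

Test (4) for $\theta'$ at $\theta(h)$, and apply Lemma C.3 at $\theta(h)$. This yields
$$\langle Db,\bar Db+h'-h\rangle_n+\langle g,b\rangle+(\mu/2)\|b_{T^c}\|_1\le0 .$$
By (10), $cN^2\le CN\|h-h'\|_n+|\langle g,b\rangle|$, which proves the last claim. ∎

Taking $g=0$ shows that $\theta(h)$ is unique and that $\|w(h)-w(h')\|_n\le C\|h-h'\|_n$. Given $Z$, the process $h\mapsto\langle\xi,w(h)\rangle_n$ therefore has increments of $\psi_2$ norm at most $C\|h-h'\|_2/n$. Put $w_0=w(0)$. Lemma C.2 with $x^2=3\log p$, Lemma B.1 and a union bound give
$$\sup_{h\in\mathcal H}|\langle\xi,w(h)-w_0\rangle_n|\le C\bar M(r^2+r\lambda)\le C\bar Mr^2 . \tag{11}$$
This uniform bound takes the place of sample splitting.

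Now put $\hat w=\hat D\hat\theta$, $\hat h=(\hat D-\bar D)\hat\theta\in\mathcal H$ and $g=V^\top\hat w/n$. Then $\hat\theta$ satisfies the hypothesis of Lemma B.4 with $h=h'=\hat h$. From now on, $b=\hat\theta-\theta(\hat h)$, $T=T(\hat h)$ and $N$ refer to this application. Thus
$$\hat w=w(\hat h)+\bar Db,\qquad N^2\le C|\langle Vb,\hat w\rangle_n| . \tag{12}$$

By the definition of the update,
$$\tilde\beta_1-\beta_1=\langle\hat w,u\rangle_n-\langle J\hat\theta-e_1,\hat\beta-\beta\rangle .$$
If $\|b\|_1=o_P(\bar M)$, then $\hat\theta$ is interior to $\mathcal B$, so $\|J\hat\theta-e_1\|_\infty\le\mu$. In that case, (11) and Lemma B.2 give
$$\tilde\beta_1-\beta_1=\langle w_0,u\rangle_n+\langle\bar Db,u\rangle_n+O_P(\bar Mr^2+\mu s_\beta\lambda). \tag{13}$$

### B.3. Proof of Theorem 4.2

Since $\bar M\le M_+\delta_n^{-1/3}$, the choice of $\mu$ gives
$$m\lambda\le\delta_n^{1/3},\qquad ms_A\lambda^2\le\delta_n^{1/3},\qquad\sqrt n\bar Mr^2\le\delta_n^{2/3},\qquad\sqrt n\mu s_\beta\lambda=\delta_n^{1/3}.$$
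In particular, (7) holds and $m=o(\sqrt n)$.

*Remainder terms.* The set $T_0=\{k:|F_k(0)|\ge\mu/4\}$ does not depend on the noise and has at most $Cm$ elements. Each $k\in T\setminus T_0$ satisfies $|\langle De_k,w(\hat h)-w_0\rangle_n|\ge\mu/4$. Since $\|w(\hat h)-w_0\|_n\le C\bar Mr=o(1)$, (15) gives $|T\setminus T_0|\le Cm^2r^2$.

Let $a$ be either $V^\top w_0/n$ or $\bar D^\top u/n$. Then $\|a\|_\infty\le C\lambda$ and $E[a_k^2\mid Z]\le C/n$. Applying Markov's inequality on $T_0$ gives
$$\|a_T\|_2^2=O_P(m/n+m^2\lambda^2r^2)=o_P(n^{-1/2}).$$
Consequently,
$$|\langle a,b\rangle|\le o_P(n^{-1/4})N+C(\lambda/\mu)N^2 .$$

In (12), split $\hat w$ into $w_0$, $w(\hat h)-w_0$ and $\bar Db$. Bound the three parts by the last display, by (11) and by (9), respectively. This gives
$$N^2\le\big\{o_P(n^{-1/4})+C\bar Mr^2\sqrt m\big\}N+C(\lambda/\mu+m\lambda)N^2 .$$
Hence $N=o_P(n^{-1/4})$. It follows that $\|b\|_1\le C\sqrt mN=o_P(1)$ and $\langle\bar Db,u\rangle_n=o_P(n^{-1/2})$. By (13),
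$$\sqrt n(\tilde\beta_1-\beta_1)=w_0^\top u/\sqrt n+o_P(1).$$

*Main term.* We have $\langle De_1,w_0\rangle_n\ge1-\mu$, so $\|w_0\|_n\ge c$. Lemmas B.1 and C.1 give
$$\|w_0\|_\infty\le C\bar M\sqrt{\log p}\,(1+s_A\lambda)\le C\bar M\log p=o(\sqrt n).$$
Lyapunov's theorem, applied conditionally on $Z$, shows that $w_0^\top u/(\sigma_u\|w_0\|_2)\leadsto N(0,1)$.

*Scale factor.* We have $\|\hat w-w_0\|_n\le C(\bar Mr+N)=o_P(1)$. Sub-Gaussianity and $\log p=o(n)$ give $\max_k\|x^k\|_n\le C$. By Lemma B.2,
$$\|y-X\hat\beta\|_n=\|u\|_n+O_P(s_\beta\lambda)=\sigma_u+o_P(1).$$
Thus $\hat\omega=\sigma_u\|w_0\|_n+o_P(1)$, and the pivot is asymptotically normal.

Finally, write $\theta_0=\theta(0)$. Testing (4) at zero gives
$$\langle D\theta_0,w_0\rangle_n\le e_1^\top\theta_0\le(\Theta_{11}\,\theta_0^\top\Sigma_d\theta_0)^{1/2}.$$
By (9), $\|w_0-D\theta_0\|_n=o(1)$. By Lemma C.1, $\|D\theta_0\|_n^2$ and $\theta_0^\top\Sigma_d\theta_0$ differ by at most $C\lambda\bar M^2=o(1)$. Hence $\|w_0\|_n^2\le\Theta_{11}+o(1)$. ∎

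### B.4. Proof of Proposition 4.3

Write $\hat F=J\hat\theta-e_1=F(\hat h)+D^\top\bar Db/n+g$. By (9), $\|g\|_\infty\le C\lambda\bar M=o(\mu)$. The preceding proof shows that $N^2=o_P(\mu)$. By (15), at most $CN^2/\mu^2\le Cm$ entries of $D^\top\bar Db/n$ exceed $\mu/8$ in absolute value. Hence $\hat T=\{k:|\hat F_k|\ge3\mu/4\}$ has at most $Cm$ elements.

Let $\theta^+$ be the image of $\theta\in\mathcal B$ under (5). Put $a=\theta-\hat\theta$, $a^+=\theta^+-\hat\theta$ and
$$\Phi(a)=\|a\|_2^2+(\eta\mu/4)\|a_{\hat T^c}\|_1 .$$
As in Lemma B.4, $\|a\|_1^2\le(Cm/\eta)\Phi(a)$ for $\eta\le1$, and likewise for $a^+$. The first-order condition for (5), together with Lemma C.3 at $\hat\theta$, gives
$$\langle a^+-a,a^+\rangle/\eta+\langle Xa^+,\hat Da\rangle_n+(\mu/4)\|a^+_{\hat T^c}\|_1\le0 .$$

We have $\langle Da^+,Da\rangle_n\ge\|Da^+\|_n^2/2-\|D(a^+-a)\|_n^2/2$. With (9) and (14), this yields
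$$\langle Xa^+,\hat Da\rangle_n\ge c\|a^+\|_2^2-C\|a^+-a\|_2^2-C(\lambda+s_A\lambda^2)(\|a\|_1^2+\|a^+\|_1^2).$$
Now use the identity $2\langle a^+-a,a^+\rangle=\|a^+\|_2^2-\|a\|_2^2+\|a^+-a\|_2^2$. For small fixed $\eta$, we obtain
$$(1+2c\eta)\Phi(a^+)\le\Phi(a)+o(1)\{\Phi(a)+\Phi(a^+)\}.$$
Thus $\Phi$ contracts by a constant factor at each step. Every solution is a fixed point, so the solution is unique. ∎

### B.5. Proof of Theorem 4.4

Put $Q=nR(s_\beta)$ and $Y=s_\beta\sqrt n$, so that $\mu=1\wedge(Q/Y)$. We first show that
$$\bar M(s_A+1/\mu)\le2Q .$$
If $\mu=1$, this follows from $s_A\le\sqrt n\le Q$. Otherwise $1/\mu=Y/Q$, and there are two cases.

- If $Q\ge Ms_A+\sqrt{MY}$, then $M(s_A+Y/Q)\le Q$.
- If $Q\ge\sqrt{s_AY}+Y^{2/3}$, then $(Y/Q)(s_A+Y/Q)\le Q$.

In every case $ms_A\le2Y$, so $ms_A\lambda^2\to0$. Also $\mu\ge1/s_\beta$, so (7) holds.

Let $\mathcal U=\{a:\|a\|_2\le1,\ \|a\|_1\le\sqrt m\}$ and $\mathcal W=w(\mathcal H)\cup\bar D\mathcal U$. Lemma B.3 and (10) give $\|w\|_n\le C$ on $\mathcal W$. We have $\gamma(\mathcal U)\le C\sqrt{m\log p}$. Applying the argument for (11) to a standard Gaussian vector, and bounding the width of $\bar D\mathcal U$ by Hölder's inequality, gives
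$$\gamma(\mathcal W)\le C\big(\sqrt n+n\bar Mr^2+n\sqrt m\lambda\big)\le C\sqrt{nm\log p}.$$

In $\mathcal P_1$, given $Z$, the process $(a,w)\mapsto w^\top Va/\sqrt n$ has increments of $\psi_2$ norm at most
$$C\|wa^\top-w'a'^\top\|_F/\sqrt n\le C\big(\|a-a'\|_2+\|w-w'\|_n\big).$$
It vanishes at $a=0$. Lemma C.2, applied on $\mathcal U\times(\mathcal W/\sqrt n)$, yields
$$\sup_{a\in\mathcal U,\,w\in\mathcal W}|\langle Va,w\rangle_n|\le C\sqrt m\lambda .$$

Since $b\in CN\mathcal U$, (12) gives $N^2\le C\sqrt m\lambda(N+N^2)$. As $\sqrt m\lambda\to0$, we obtain $N\le C\sqrt m\lambda$ and $\|b\|_1\le Cm\lambda=o(\bar M)$. By (9), $|\langle\bar Db,u\rangle_n|\le Cm\lambda^2$. Substitution into (13) gives
$$\tilde\beta_1-\beta_1=O_P\big(n^{-1/2}+\lambda^2\bar M(s_A+1/\mu)+\mu s_\beta\lambda\big)=O_P\big(R(s_\beta)\log p\big).\qquad∎$$

## C. Technical lemmas

**Lemma C.1** (Design bounds). *Suppose that Assumption 2.1 holds and $\lambda\to0$. The following statements hold with probability approaching one. For $W\in\{Z,D\}$ and all $b$,*
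$$c\|b\|_2^2-C\lambda^2\|b\|_1^2\le\|Wb\|_n^2\le C\|b\|_2^2+C\lambda^2\|b\|_1^2 . \tag{14}$$
*For all $w\in\mathbb R^n$ and $t>0$ with $\lambda\|w\|_n\le ct$,*
$$\#\{k:|\langle We_k,w\rangle_n|\ge t\}\le C\|w\|_n^2/t^2 . \tag{15}$$
*Moreover, $\|W\|_\infty\le C\sqrt{\log p}$, $\|D^\top D/n-\Sigma_d\|_\infty\le C\lambda$ and $\|D^\top D\Theta e_1/n-e_1\|_\infty\le C\lambda$.*

*Proof.* Since $\|A\|_{\rm op}\le K$, both matrices have i.i.d. sub-Gaussian rows with well-conditioned covariance. Display (14) is the pair of restricted eigenvalue bounds for such matrices in [15, supplement, Lemma 1], taken with no additive noise.

For (15), let $j$ be the size of the set. Let $b$ carry the signs of the inner products on that set and vanish elsewhere. Then
$$tj\le\|Wb\|_n\|w\|_n\le C(\sqrt j+\lambda j)\|w\|_n,$$
which gives the claim.

The remaining bounds follow from sub-Gaussian tails, Bernstein's inequality and union bounds, using $\|\Theta e_1\|_2\le K$. ∎

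**Lemma C.2** (Talagrand's comparison inequality; see [14, Theorem 4.1]). *Let $S$ be a bounded subset of a Euclidean space, and let $\gamma(S)=E\sup_{s\in S}\langle G,s\rangle$ for a standard Gaussian vector $G$. Suppose that a separable process satisfies $\|X_s-X_t\|_{\psi_2}\le\|s-t\|_2$ on $S$. For $x\ge0$, with probability at least $1-2e^{-x^2}$,*
$$\sup_{s,t\in S}|X_s-X_t|\le C\{\gamma(S)+x\operatorname{diam}(S)\}.$$

**Lemma C.3** (Slack in the subgradient). *Let $-F\in t\,\partial\|\theta\|_1$ with $t>0$. For $0<a<1$, put $S=\{k:|F_k|\ge at\}$. Then, for all $b$,*
$$\langle F,b\rangle+t\|\theta+b\|_1-t\|\theta\|_1\ge(1-a)t\|b_{S^c}\|_1 .$$

*Proof.* Since $\langle F,\theta\rangle=-t\|\theta\|_1$, the left side equals
$$\sum_k\{F_k(\theta_k+b_k)+t|\theta_k+b_k|\}.$$
Every summand is nonnegative. For $k\notin S$ we have $\theta_k=0$, and the summand is at least $(1-a)t|b_k|$. ∎
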